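# On the Optimality of Curvelet-Type Frames for Transform Coding of Random Superpositions of Boxes and Disks

Claude

*Autonomous unpublished manuscript*

***Abstract*—For linear approximation of stationary processes on the torus, the best basis is known in advance: it is the Fourier basis. We prove a counterpart for nonlinear approximation and transform coding. Our processes are sums of a Gaussian field with power-law spectrum and a Poisson family of randomly placed and rotated boxes in dimension $d\ge2$. Disks are also allowed when $d=2$. The objects have Gaussian amplitudes, and each length is perturbed by a random factor between 1 and 2. The distribution of their (bounded) sizes and contrasts is otherwise subject only to a weak moment condition. We show that every frame is matched, up to subpolynomial factors, by one tight frame of curvelet type, simultaneously for all these processes and all rates. The comparison covers thresholding, and coders that either entropy-code the coefficients separately or spend at least one bit per retained coefficient, with distortion measured on the coefficients. The best performance of any such transform is given, to the same accuracy, by an explicit formula. The proof rests on the $L^p$ inequality for the $k$-plane transform and on local smoothing for the wave equation. As applications, we compute optimal exponents for several models.**

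***Index Terms*—Curvelets, $k$-plane transform, nonlinear approximation, rate-distortion, transform coding, wavelets.**

## I. Introduction

The Karhunen–Loève (KL) theory answers a clear question. If the first $N$ coefficients of a random function are to be kept, which basis should be used? For a stationary process on the torus, the answer is the Fourier basis, and only the ordering depends on the process.

Cohen and D'Ales [2] and Cohen, Daubechies, Guleryuz, and Orchard [1] showed that this answer can be misleading for compression. For a smooth process on an interval, interrupted by Poisson jumps, the largest wavelet coefficients do much better than the first KL coefficients. The gain survives when all bits are counted, and the jumps then have no effect on the order of the distortion. It is pointed out in [1] that the analysis of this model is hard to carry to several variables.

Several variables also raise a new question. There are many competing transforms: wavelets, ridgelets [4], curvelets [3], and the $\alpha$-curvelets that interpolate between them [5]. Each favors one kind of singularity, whereas a scene contains faces, edges, corners, filaments, and small objects together. *Which transform is best for a given mixture, and could a transform not yet invented do much better?*

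The usual lower bounds for arbitrary bases embed a large hypercube in the signal class [7], [8]. They measure the information content of the class, and give no power-law obstruction for objects with finitely many parameters. Schäfer [6] obtained bounds beyond this for $\alpha$-curvelets and related systems, but they do not apply to arbitrary frames.

We answer the question for a family of random fields in the tradition of [9]–[11]. The answer is that *only one parameter per octave needs to be considered*. Every frame has an effective aspect ratio at each frequency $2^j$. The curvelet-type frame with these aspect ratios does at least as well, up to subpolynomial factors, on every process in the family. To our knowledge, no such reduction was previously available.

The main step concerns a single analyzing function. We read its aspect ratio from the median of its absolute value in one frequency band, and use no other information on its form. Separating large and small values is familiar from uncertainty principles for pairs of bases [12]. Here the $k$-plane inequalities [13]–[15] turn this one number into a lower bound on the response to boxes of *every* shape. For disks, the local smoothing theorem of Guth, Wang, and Zhang [16] plays the same role.

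Section II defines the model and states the theorem. Section III treats a single analyzing function. Section IV passes to frames and to bits. Section V computes optimal exponents, and Section VI discusses limitations. The Appendix collects the tools from harmonic analysis.

We use the following conventions.

- We write $m=d-1$ and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The letter $\lambda$ denotes a frequency $2^j$, $j\ge0$. Signals and frames are real.
- $X\lesssim Y$ means $X\le CY$, and $X\asymp Y$ means that both inequalities hold. Constants may depend on $d$, on the law of the process, and on an arbitrarily small exponent $\eta>0$. They never depend on the frame, the aspect ratios, the frequency, or the threshold.
- $\chi$ is a smooth even function with $0\le\chi\le1$, equal to 1 on $[-2,2]$ and supported in $[-3,3]$.

## II. The Model and the Main Result

### A. The Processes

Give $G=O(d)\times\mathbb T^d$ its uniform probability measure. For $g=(O,x)$ and $a\in L^1(\mathbb R^d)$, let $a_g$ be the periodization of $a(O^{-1}(\cdot-x))$.

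A *box mark* is a pair $(\sigma,L)\in(0,1]\times(0,1]^d$. It specifies the random box $B=\prod_i[0,U_iL_i]$, where the $U_i$ are independent and uniform on $[1,2]$. We put $|L|=\prod_iL_i$ and $L_{\min}=\min_iL_i$.

When $d=2$, we also allow *disk marks* $(\sigma,L)\in(0,1]^2$. Then $B$ is the centered disk of radius $U_1L$, and we put $|L|=L^2$, $L_{\min}=L$.

*Definition 1:* Let $\nu$ be a measure on marks such that $\int\sigma^2|L|L_{\min}^{-\gamma}\,d\nu<\infty$ for some $0<\gamma<1$. A *superposition process* is a nonzero process

$$f=f_0+\sum_kZ_k\,\sigma_k\,(1_{B_k})_{g_k}.\tag{1}$$

The marks form a Poisson process of intensity $\nu$, the $g_k$ are uniform on $G$, and the $Z_k$ are standard Gaussian. The field $f_0$ is centered, stationary, and Gaussian, with $E|\hat f_0(n)|^2\asymp(1+|n|)^{-2r-d}$ for some $r>0$. All ingredients are independent. We allow $f_0=0$, in which case we write $r=\infty$ and read $\lambda^{-2r}$ as 0.

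For finite $\nu$, this is an additive multivariate analog of the piecewise-smooth model of [1]. In general, it can contain sheets, needles, and small objects at all scales.

We may assume $\gamma\le2r$. The squared $L^2$ distance between $(1_B)_g$ and its translate by $z$ is $\lesssim|L|\min(1,|z|/L_{\min})$. Integrating against $\sigma^2d\nu$ and averaging over $|z|\le1/\Lambda$ gives

$$E\sum_{|n|>\Lambda}|\hat f(n)|^2\lesssim\Lambda^{-\gamma}.\tag{2}$$

### B. Thresholding and Transform Coding

Let $\Phi=(\varphi_i)$ be a frame of $L^2(\mathbb T^d)$, normalized so that

$$A\|u\|^2\le\sum_i\langle u,\varphi_i\rangle^2\le\|u\|^2 .$$

In particular, $\|\varphi_i\|\le1$. With $X_i=\langle f,\varphi_i\rangle$, set

$$J_\Phi(\varepsilon)=\sum_iE\min(X_i^2,\varepsilon^2).$$

This is the least possible value of the expected discarded energy plus $\varepsilon^2$ times the expected number of retained coefficients.

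*Definition 2:* A *transform coder* of rate $R$ produces approximations $\hat X_i$ satisfying one of the following.

- (a) $E\,\#\{i:\hat X_i\ne0\}\le R$.
- (b) The $\hat X_i$ are discrete and their entropies satisfy $\sum_iH(\hat X_i)\le R$.

Its distortion is $D=\sum_iE(X_i-\hat X_i)^2$.

Case (a) covers any addressing strategy, including trees, that spends at least one bit per retained coefficient. Case (b) covers separate entropy coding. For an orthonormal basis, $D$ is the mean-square error. For a Riesz basis the two are comparable, and for a tight frame with $A=1$, $D$ bounds the error of the usual reconstruction.

Every transform coder satisfies

$$J_\Phi(\varepsilon)\le2(D+\varepsilon^2R).\tag{3}$$

This is immediate in case (a). In case (b), let $y_i$ be a most probable value of $\hat X_i$. Then $P(\hat X_i\ne y_i)\le H(\hat X_i)$, so $\sum_iE\min((X_i-y_i)^2,\varepsilon^2)\le D+\varepsilon^2R$. Now use the symmetry of $X_i$ and $|X_i|\le\max_\pm|X_i\pm y_i|$.

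### C. Frames of Curvelet Type

A *profile* is a sequence $\boldsymbol\mu=(\mu_j)$ with $1\le\mu_j\le2^j$. We associate with it a frame $\mathcal C_{\boldsymbol\mu}$ whose elements at frequency $\lambda=2^j$ have thickness $1/\lambda$ and diameter $1/\mu$, where $\mu=\mu_j$. The construction follows [3], [5], with the sampling scheme of [17].

Take a smooth $V$ supported in $[1/2,2]$ with $\sum_{j\ge0}V(2^{-j}t)^2=1$ for $t\ge1$. Let $\theta$ range over a maximal $\mu/\lambda$-separated subset of the unit sphere. Put

$$\chi_\theta(\xi)=\chi\Big(\frac{\operatorname{dist}(\xi,\mathbb R\theta)}{\mu}\Big),\qquad W_\theta(\xi)=\frac{V(|\xi|/\lambda)\,\chi_\theta(\xi)}{\big(\sum_{\theta'}\chi_{\theta'}(\xi)^2\big)^{1/2}}.$$

On the support of $W_\theta$, the sum is at least 1. It involves only the boundedly many $\theta'$ within $C\mu/\lambda$ of $\pm\theta$. Thus $W_\theta$ is uniformly smooth after rescaling by $\lambda$ along $\theta$ and by $\mu$ across $\theta$.

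Choose $i$ with $|\theta_i|\ge d^{-1/2}$. Consider the regular grid on $\mathbb T^d$ with $n_1=5\lambda$ points in direction $i$ and $n_2=\lceil13\sqrt d\,\mu\rceil$ points in each other direction. For $z$ in this grid, let

$$\psi_{j,\theta,z}(x)=(n_1n_2^m)^{-1/2}\sum_{n\in\mathbb Z^d}W_\theta(n)e^{2\pi i n\cdot(x-z)}.$$

Distinct frequencies in the support of $W_\theta$ are not aliased on this grid. Indeed, an aliased difference has length at most $4\lambda$, so its $i$th coordinate vanishes. Being within $6\mu$ of $\mathbb R\theta$, it then has length less than $n_2$, so it is zero.

By the discrete Parseval identity, these functions and the constant 1 form a tight frame $\mathcal C_{\boldsymbol\mu}$ with $A=1$. It has $O(\lambda^d)$ elements at frequency $\lambda$. Each is a periodized translate of a function bounded, for every $K$, by

$$C_K(\lambda\mu^m)^{1/2}\big(1+\lambda|x\cdot\theta|+\mu|x|\big)^{-K}.\tag{4}$$

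The choices $\mu=\lambda$, $\sqrt\lambda$, and $1$ give frames of wavelet, curvelet, and ridgelet type.

### D. The Main Result

To each mark and frequency $\lambda$ we attach finitely many *features* $(v,N)$. Informally, $v$ is the energy of a part of the object, and $N(\mu)$ is the number of coefficients that this part occupies.

A box mark has one feature for each $\rho\in\{1,2,4,\dots,\lambda\}^d$ with $\max_i\rho_i=\lambda$ and $\rho_i\ge\min(\lambda,1/L_i)$ for all $i$:

$$v=\prod_{i=1}^d\frac{\min(1,\rho_iL_i)^2}{\rho_i},\qquad N_\rho(\mu)={\prod_i}'\max\Big(\frac{\rho_i}{\mu},\frac{\mu}{\rho_i}\Big).\tag{5}$$

The prime omits one index for which $\rho_i=\lambda$. A disk mark has the single feature

$$v=\min(L/\lambda,\;L^4\lambda^2),\qquad N(\mu)=\max(L\mu,\;\lambda/\mu).\tag{6}$$

In both cases $\log N$ is a convex function of $\log\mu$. Define

$$c_j(\mu,\varepsilon)=\lambda^{-2r}+\int\max_{(v,N)}\min\big(\sigma^2v,\;\varepsilon^2N(\mu)\big)\,d\nu,$$

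$$F_{\boldsymbol\mu}(\varepsilon)=\sup_{j\ge0}\;\min\big(\varepsilon^22^{jd},\;c_j(\mu_j,\varepsilon)\big).\tag{7}$$

Since $v\le|L|(\lambda L_{\min})^{-\gamma}$, we have $c_j\lesssim\lambda^{-\gamma}$. For $\varepsilon\le1$, the term $j=0$ in (7) is $\gtrsim\varepsilon^2$, because $f\ne0$. Up to a constant, the supremum can therefore be restricted to

$$\lambda\le\Lambda:=\varepsilon^{-2/\gamma}.\tag{8}$$

***Theorem 1:*** *Every frame $\Phi$ determines a profile $\boldsymbol\mu(\Phi)$ such that the following hold for every superposition process, every $\eta>0$, and every $0<\varepsilon\le1/2$.*

1. *$J_\Phi(\varepsilon)\gtrsim A\,\varepsilon^{\eta}F_{\boldsymbol\mu(\Phi)}(\varepsilon)$. If there are no disks, this also holds with $\eta=0$.*
2. *For every profile $\boldsymbol\mu$, $\;J_{\mathcal C_{\boldsymbol\mu}}(\varepsilon)\lesssim\varepsilon^{-\eta}F_{\boldsymbol\mu}(\varepsilon)$.*
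3. *If a transform coder in $\Phi$ has rate $R\ge1$ and distortion $0<D\le1/4$, then thresholding and uniform quantization in $\mathcal C_{\boldsymbol\mu(\Phi)}$ give a transform coder with*

$$R'\lesssim A^{-1}(R/D)^\eta R,\qquad D'\lesssim A^{-1}(R/D)^\eta D.$$

Note that $\boldsymbol\mu(\Phi)$ depends neither on the process nor on the rate.

## III. A Lower Bound for a Single Analyzing Function

For $a\in L^1(\mathbb R^d)$ and $\varphi\in L^2(\mathbb T^d)$, put

$$T_a\varphi(O,x)=\int_{\mathbb R^d}\varphi(x+Oy)a(y)\,dy,\qquad I(a,\varphi,t)=\int_G\min(|T_a\varphi|^2,t^2).$$

Thus $T_a\varphi(g)=\langle\varphi,a_g\rangle$. The quantity $I$ is unchanged by rigid motions of $a$, and $\sqrt I$ is subadditive in $a$. For $c>0$, we have $I(ca,\varphi,t)=c^2I(a,\varphi,t/c)\le\max(1,c^2)I(a,\varphi,t)$. Parseval's identity gives

$$\int_GT_a\varphi\;T_bh=\sum_n\hat\varphi(n)\overline{\hat h(n)}\,M_{a,b}(|n|),\tag{9}$$

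where $M_{a,b}(t)$ is the average of $\overline{\hat a}\,\hat b$ on the sphere of radius $t$.

### A. The Effective Aspect Ratio

Fix a smooth $\beta$ with $0\le\beta\le1$, supported in $[5/4,7/4]$ and equal to 1 on $[4/3,5/3]$. Fix a smooth $\tilde\beta$ supported in $[1,2]$ and equal to 1 on $[5/4,7/4]$. Let $\Delta$ be the Fourier multiplier $\beta(|n|/\lambda)$. Recall that a multiplier which is a uniformly smooth function of $n/\lambda$, with fixed compact support, is uniformly bounded on every $L^p(\mathbb T^d)$, $1\le p\le\infty$.

Throughout this section, $\|\varphi\|\le1$ and

$$w=\|\Delta\varphi\|^2>0,\qquad u=w^{-1/2}\Delta\varphi.$$

Let $\tau>0$ be a median of $|u|$ for the probability measure $|u|^2dx$. Define $\mu_*$ by

$$\tau^2=\lambda\mu_*^m,\tag{10}$$

and let $\mu(\varphi,\lambda)$ be the point of $[1,\lambda]$ nearest to $\mu_*$. Since $\|u\|_\infty\lesssim\lambda^{d/2}$, we have $\mu_*\lesssim\lambda$.

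For $1\le p\le\infty$, set $u_p=u1_{\{|u|\le\tau\}}$ if $p\ge2$, and $u_p=u1_{\{|u|\ge\tau\}}$ if $p<2$. Then

$$\langle u,u_p\rangle\ge\tfrac12,\qquad\|u_p\|_2\le1,\qquad\|u_p\|_p\le\tau^{1-2/p}.\tag{11}$$

The same $\tau$ serves for every $p$. This is why one aspect ratio will serve for every shape.

*Proposition 2:* Let $\Omega$ be a probability space. Let $T:L^2(\mathbb T^d)\to L^2(\Omega\times\mathbb T^d)$ act, for each $\omega\in\Omega$, by convolution with a real integrable function, and suppose $\|T\|\lesssim\lambda^{-d/2}$. Suppose that for some $q\in(2,\infty]$ and $N>0$ there is a real function $Y$ with

$$\int Tu\cdot Y\gtrsim\lambda^{-d},\qquad\|Y\|_2\lesssim\lambda^{-d/2},\qquad\|Y\|_q\lesssim\lambda^{-d/q}N^{1/q-1/2}.\tag{12}$$

Then, for every $t>0$,

$$\int\min(|T\varphi|^2,t^2)\gtrsim w\lambda^{-d}\min(1,t^2N).$$

*Proof:* Let $t_0=KN^{-1/2}$ and $Y_1=Tu\cdot1_{\{|Tu|\le t_0\}}$. With $q'$ conjugate to $q$, Hölder's inequality gives

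$$\int|Tu-Y_1||Y|\le\big(t_0^{q'-2}\|Tu\|_2^2\big)^{1/q'}\|Y\|_q\lesssim K^{-(1-2/q)}\lambda^{-d}.$$

For a large constant $K$, it follows that $\int Y_1Y\gtrsim\lambda^{-d}$. Hence $\|Y_1\|_2^2\asymp\lambda^{-d}$.

Let $Y_2=\Delta Y_1$, with $\Delta$ acting in the torus variable. Then $\|Y_2\|_2\lesssim\lambda^{-d/2}$ and $\|Y_2\|_\infty\lesssim N^{-1/2}$. Since $\Delta$ commutes with $T$,

$$\int T\varphi\cdot Y_2=\sqrt w\,\|Y_1\|_2^2\gtrsim\sqrt w\,\lambda^{-d}.$$

Write $I=\int\min(|T\varphi|^2,t^2)$. The set $\{|T\varphi|>t\}$ has measure at most $I/t^2$. Treating its complement and this set separately, we obtain

$$\int T\varphi\cdot Y_2\le\sqrt I\,\|Y_2\|_2+\|T\varphi\|_2\frac{\sqrt I}{t}\|Y_2\|_\infty\lesssim\lambda^{-d/2}\sqrt I\Big(1+\frac1{t\sqrt N}\Big).$$

The two estimates give the result. □

### B. An Inequality for Randomly Placed Plates

*Proposition 3:* Let $1\le\rho_i\le\rho_d=\lambda$ and $b(x)=\prod_i\rho_i^{1/2}b_i(\rho_ix_i)$. Assume that the $b_i$ lie in a fixed bounded subset of the Schwartz class and that $|\hat b_d(t)|\lesssim|t|^d$. For $0\le\ell\le m$, put $q=d+1$ and $p=q/(\ell+1)$. Then

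$$\|T_bh\|_{L^q(G)}^q\lesssim\lambda^{\ell-d}\left(\frac{\rho_1\cdots\rho_\ell}{\rho_{\ell+1}\cdots\rho_d}\right)^{m/2}\|h\|_{L^p(\mathbb T^d)}^q.\tag{13}$$

*Proof:* Put $k=d-\ell$ and write $b(y,z)=b'(y)b''(z)$ on $\mathbb R^\ell\times\mathbb R^k$. A uniform element of $O(d)$ can be written $O=O_1\operatorname{diag}(\mathrm{Id},O_2)$, with $O_1\in O(d)$ and $O_2\in O(k)$ independent and uniform. Then

$$T_bh(O,x)=\int H_{O_1}\big(x+O_1(0,O_2z)\big)b''(z)\,dz,\qquad H_{O_1}(x)=\int h\big(x+O_1(y,0)\big)b'(y)\,dy.$$

Fix $O_1$, and regard the first formula as an operator taking $H_{O_1}$ to a function of $(O_2,x)$. Its $L^2$ norm is $\lesssim\lambda^{-k/2}$, by Parseval's identity and (A2) in dimension $k$. Its $L^\infty$ norm is at most $\|b''\|_1\lesssim(\rho_{\ell+1}\cdots\rho_d)^{-1/2}$. Since $q-2=m$, interpolation gives

$$\|T_bh\|_q^q\lesssim\lambda^{-k}(\rho_{\ell+1}\cdots\rho_d)^{-m/2}\int\|H_{O_1}\|_q^q\,dO_1.\tag{14}$$

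If $\ell=0$, then $H_{O_1}=h$ and we are done.

Otherwise, split $b'=\sum_Qb'1_Q$ over the unit cubes of $\mathbb R^\ell$. To estimate the contribution of one cube, we may translate it to $[0,1]^\ell$, since this only shifts $x$. For $x\in[0,1]^d$, we may then replace $h$ by $h_0=|h|1_{\{|\cdot|\le2\sqrt d\}}$, a function on $\mathbb R^d$ with $\|h_0\|_p\lesssim\|h\|_p$.

By Young's inequality along the $\ell$-planes, the $q$th power of the $L^q(dO_1dx)$ norm of this contribution is at most

$$\|b'1_Q\|_q^q\int\!\!\int_{\mathbb R^k}\Big(\int_{\mathbb R^\ell}h_0(O_1(y,z))\,dy\Big)^qdz\,dO_1\lesssim\|b'1_Q\|_q^q\,\|h\|_p^q,$$

where we used the $\ell$-plane inequality (A3). Finally, rapid decay and $\rho_i\ge1$ give $\sum_Q\|b'1_Q\|_q\lesssim(\rho_1\cdots\rho_\ell)^{1/2-1/q}$. Summing over $Q$ and inserting the result in (14) proves (13). □

### C. Boxes and Disks

We write $E_U$ for expectation over the random lengths of $B$.

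*Proposition 4:* For every mark and each of its features $(v,N)$ at frequency $\lambda$,

$$E_UI(\sigma1_B,\varphi,\varepsilon)\gtrsim\lambda^{-\eta}\,w\lambda^{-d}\min\big(\sigma^2v,\;\varepsilon^2N(\mu(\varphi,\lambda))\big).\tag{15}$$

For boxes, one may take $\eta=0$.

*Proof for boxes:* We first extract a plate from the box by finite differences, and then apply Propositions 2 and 3. Permute the coordinates so that $\rho_1\le\dots\le\rho_d=\lambda$.

*Step 1: Extraction.* Let $c_*=1/(16(2d+1))$ and $\delta_i=c_*/\rho_i$. Start from $\prod_i1_{[0,s_i]}(x_i)$, with $s_i$ uniform on $[L_i,3L_i/2]$.

- If $\rho_iL_i\ge1/8$, take the difference of order $2d+1$ and step $\delta_i$ in the length $s_i$. All lengths involved lie in $[L_i,2L_i]$. Put $\vartheta_i=c_*$.
- Otherwise, take the difference of order $2d$ and step $\delta_i$ in the position $x_i$. In this case $\rho_i=\lambda$. Put $\vartheta_i=\rho_is_i$.

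In both cases $\vartheta_i\le1/4$ and $\vartheta_i\asymp\min(1,\rho_iL_i)$. Up to sign and translation, the result is $\big(\prod_i\vartheta_i\rho_i^{-1/2}\big)a$, where

$$a(x)=\prod_i\rho_i^{1/2}a_i(\rho_ix_i),\qquad\hat a_i(t)=(2\sin\pi c_*t)^{2d}\,\frac{\sin\pi\vartheta_it}{\pi\vartheta_it}.$$

The prefactor is $\asymp\sqrt v$. We have combined boundedly many translated boxes with bounded coefficients. The side lengths of each have density at most $2^d$ times that of $(U_iL_i)$. Hence

$$E_UI(\sigma1_B,\varphi,\varepsilon)\gtrsim E_s\,\sigma^2v\;I\big(a,\varphi,\varepsilon/(\sigma\sqrt v)\big).\tag{16}$$

*Step 2: A test function.* The $\hat a_i$ and their derivatives are uniformly bounded, and $|\hat a_i(t)|\lesssim1/|t|$ whenever $\rho_i<\lambda$. Define $b$ like $a$, with $\hat b_i=\chi\hat a_i$. Then $b$ satisfies the assumptions of Proposition 3. By (9) and (A2), both $T_a$ and $T_b$ have $L^2$ norm $\lesssim\lambda^{-d/2}$.

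We claim that $M=M_{a,b}$ satisfies, for $\lambda\le t\le2\lambda$ and each $K\ge0$,

$$M(t)\gtrsim\lambda^{-d},\qquad|(t\partial_t)^KM(t)|\le C_K\lambda^{-d}.\tag{17}$$

The function $\hat a\hat b$ is nonnegative. It is $\gtrsim(\rho_1\cdots\rho_d)^{-1}$ on the part of the sphere where $1/(4d)\le\xi_i/\rho_i\le1/(2d)$ for all $i\le m$, because there $1/2\le|\xi_d|/\lambda\le2$. This part has relative measure $\gtrsim\prod_{i\le m}(\rho_i/\lambda)$, which gives the lower bound. For the upper bounds, $(\xi\cdot\nabla)^K(\hat a\hat b)$ is bounded by $C_K(\rho_1\cdots\rho_d)^{-1}$ and supported in $\prod_i[-3\rho_i,3\rho_i]$. Now apply (A1).

Let $\ell=\#\{i\le m:\rho_i\le\mu_*\}$, let $q=d+1$ and $p=q/(\ell+1)$, and define

$$\hat h(n)=\frac{\tilde\beta(|n|/\lambda)}{\lambda^dM(|n|)}\,\hat u_p(n),\qquad Y=T_bh.$$

By (11) and (17), $\|h\|_2\lesssim1$ and $\|h\|_p^q\lesssim\tau^{m-2\ell}$. By (9),

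$$\int T_au\cdot Y=\lambda^{-d}\langle u,u_p\rangle\ge\tfrac12\lambda^{-d}.$$

Inserting (10) in (13), we find

$$\|Y\|_q^q\lesssim\lambda^{-d}\Big(\prod_{i\le\ell}\frac{\rho_i}{\mu_*}\prod_{\ell<i\le m}\frac{\mu_*}{\rho_i}\Big)^{m/2}=\lambda^{-d}N_\rho(\mu_*)^{1-q/2}.$$

Thus (12) holds with $N=N_\rho(\mu_*)$. Since all $\rho_i$ lie in $[1,\lambda]$, we have $N_\rho(\mu_*)\ge N_\rho(\mu(\varphi,\lambda))$. Proposition 2 and (16) give (15). □

*Proof for disks:* Here $d=2$ and $\tau^2=\lambda\mu_*$. Let $B_s$ be the centered disk of radius $s$. Its Fourier transform at $|\xi|=t$ is $sJ_1(2\pi st)/t$, where $J_1$ is the Bessel function. Let $K_0$ be a large constant.

*Case 1: $\lambda L\le K_0$.* Then $v\asymp L^4\lambda^2$ and $N(\mu)\asymp\lambda/\mu$ on $[1,\lambda]$. Take $s$ uniform on $[L,2L]$, and put $a_s=1_{B_s}/(\lambda L^2)$ and $Th=h*a_s$. Since $\|a_s\|_1\lesssim\lambda^{-1}$, we have $\|T\|\lesssim\lambda^{-1}$.

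The function $\lambda^2E_s|\hat a_s(t)|^2$ is a fixed smooth positive function of $Lt\in[0,2K_0]$. Define $\hat h$ as $\tilde\beta(|n|/\lambda)\hat u_\infty(n)$ divided by this function at $t=|n|$. Then $Y=Th$ satisfies the first two conditions of (12), and

$$\|Y\|_\infty\lesssim\tau/\lambda=(\lambda/\mu_*)^{-1/2}.$$

Apply Proposition 2 with $q=\infty$, and use $\mu_*\lesssim\mu(\varphi,\lambda)$.

*Case 2: $\lambda L>K_0$.* Then $v=L/\lambda$. Take $s$ uniform on $[L,3L/2]$ and $\delta=1/(4\lambda)$. Put

$$a_s=v^{-1/2}\big(1_{B_s}-2\cdot1_{B_{s+\delta}}+1_{B_{s+2\delta}}\big),\qquad Th=h*a_s.$$

Inequality (16) holds for the same reason as before.

We have $|\hat a_s(t)|\lesssim\lambda^{-1}$ for all $t$, and hence $\|T\|\lesssim\lambda^{-1}$. For $t\ge\lambda$, this follows from $|J_1(z)|\lesssim z^{-1/2}$. For $t\le\lambda$, it follows from $|\partial_s^2(sJ_1(2\pi st)/t)|\lesssim1+(st)^{1/2}$.

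For $\lambda\le t\le2\lambda$, the asymptotic formula for $J_1$ gives

$$\lambda\hat a_s(t)=2(s/L)^{1/2}\operatorname{Re}\big(\omega(t/\lambda)e^{2\pi ist}\big)+O\big((\lambda L)^{-1}\big),$$

where $\omega(z)=(2\pi)^{-1}e^{-3\pi i/4}z^{-3/2}(1-e^{\pi iz/2})^2$ has no zero on $[1,2]$. Averaging over $s$, with $c_1=E(s/L)^{1/2}\ge1$, we get

$$\lambda E_s\big[\hat a_s(t)e^{-2\pi ist}\big]=c_1\omega(t/\lambda)+O\big((\lambda L)^{-1}\big).$$

Let $S_s$ be the multiplier $e^{2\pi is|n|}$. For $p\in\{1,4\}$, define

$$\hat h(n)=\tilde\beta(|n|/\lambda)\,\hat u_p(n)\big/\,\overline{\omega(|n|/\lambda)},\qquad Y=\lambda^{-1}\operatorname{Re}S_sh.$$

Then $\|Y\|_2\lesssim\lambda^{-1}$ and, for $K_0$ large,

$$\int Tu\cdot Y=\lambda^{-2}\big(c_1\langle u,u_p\rangle+O(1/K_0)\big)\gtrsim\lambda^{-2}.$$

For $p=1$, the dispersive estimate (A4) gives $\|Y\|_\infty\lesssim(\lambda/L)^{1/2}/\tau=(L\mu_*)^{-1/2}$. For $p=4$, local smoothing (A5) gives $\|Y\|_4^4\lesssim\lambda^{\eta-4}\tau^2=\lambda^{-2}(\lambda^{1-\eta}/\mu_*)^{-1}$.

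Proposition 2 therefore applies both with $N=L\mu_*$ and with $N=\lambda^{1-\eta}/\mu_*$. This proves (15) with $\mu_*$ in place of $\mu(\varphi,\lambda)$. The function $N$ in (6) has its minimum at $\sqrt{\lambda/L}\in[1,\lambda]$, so passing to $\mu(\varphi,\lambda)$ cannot increase it. □

## IV. From Single Functions to Rate-Distortion Estimates

The Poisson structure reduces the whole process to single objects. For $\varphi\in L^2$, put

$$\Gamma(\varphi)=E\langle f_0,\varphi\rangle^2+\int E_UI(\sigma1_B,\varphi,\varepsilon)\,d\nu.$$

Given the objects, $\langle f,\varphi\rangle$ is Gaussian with variance

$$S=E\langle f_0,\varphi\rangle^2+\sum_k\sigma_k^2\langle\varphi,(1_{B_k})_{g_k}\rangle^2.$$

The conditional expectation of $\min(\langle f,\varphi\rangle^2,\varepsilon^2)$ is $\asymp\varepsilon^2(1-e^{-S/\varepsilon^2})$. The exponential formula for Poisson processes gives $-\log Ee^{-S/\varepsilon^2}\asymp\Gamma(\varphi)/\varepsilon^2$. Consequently,

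$$E\min(\langle f,\varphi\rangle^2,\varepsilon^2)\asymp\min(\varepsilon^2,\Gamma(\varphi)).\tag{18}$$

### A. The Lower Bound for an Arbitrary Frame

Fix $\lambda=2^j$ and let $w_i=\|\Delta\varphi_i\|^2\le1$. The frame inequalities, applied to exponentials, give

$$A\lambda^d\lesssim A\sum_n\beta(|n|/\lambda)^2\le\sum_iw_i<\infty.$$

For small $\lambda$, the first inequality holds because the frequency $(\lambda,\lambda,0,\dots,0)$ contributes.

Define $\mu_j(\Phi)$ to be a median of the numbers $\mu(\varphi_i,\lambda)$ with weights $w_i$. It depends only on $\Phi$.

For each mark, select a feature attaining the maximum in $c_j(\mu_j,\varepsilon)$. By convexity, $N(\mu)\ge N(\mu_j)$ holds either for all $\mu\ge\mu_j$ or for all $\mu\le\mu_j$. This divides the marks into two classes, and one class carries at least half of the integral in $c_j$.

Consider the indexes $i$ for which $\mu(\varphi_i,\lambda)$ lies on the corresponding side of $\mu_j$. Their total weight is $\gtrsim A\lambda^d$. Also $E\langle f_0,\varphi_i\rangle^2\gtrsim w_i\lambda^{-d-2r}$. For these indexes, Proposition 4 therefore gives

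$$\Gamma(\varphi_i)\gtrsim w_i\lambda^{-d-\eta}c_j(\mu_j,\varepsilon).$$

Summing (18) and using $w_i\le1$, we obtain

$$J_\Phi(\varepsilon)\gtrsim A\lambda^{-\eta}\min\big(\varepsilon^2\lambda^d,c_j(\mu_j,\varepsilon)\big).$$

In view of (8), this proves part 1 of Theorem 1, after renaming $\eta$.

### B. The Upper Bound for Frames of Curvelet Type

Let $1\le\rho_i\le\rho_d=\lambda$. We call $b$ a *piece of shape $\rho$* if $\hat b$ is supported in $\prod_i[-C\rho_i,C\rho_i]$ and, for every $K$,

$$|b(x)|\le C_K(\rho_1\cdots\rho_d)^{1/2}\big(1+\max_i|\rho_ix_i|\big)^{-K}.$$

*Proposition 5:* Let $b$ be such a piece, and let $\psi=\psi_{j,\theta,z}$ and $\mu=\mu_j$. Then $\|T_b\psi\|_2^2\lesssim\lambda^{-d}$. Moreover, for every $P\ge1$ and $K$, we have $|T_b\psi|\le C_K\lambda^dP^{-K}$ outside a subset of $G$ of measure $\lesssim P^d\lambda^{-d}N_\rho(\mu)$.

*Proof:* The first claim follows from (9), (A1), and $|\hat b|^2\lesssim(\rho_1\cdots\rho_d)^{-1}$.

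For the second, write $\theta'=O^{-1}\theta$. The function $T_b\psi(O,\cdot)$ vanishes unless the two Fourier supports meet. This forces

$$|\theta_i'|\lesssim\max(\rho_i,\mu)/\lambda\quad\text{for all }i.\tag{19}$$

By (A1), the set of such $O$ has measure $\lesssim\prod_{i\le m}(\max(\rho_i,\mu)/\lambda)$.

Fix such an $O$ and use the coordinates of $b$. Truncate $b$ to $PQ_1$, and the function in (4) to $PQ_2$, where

$$Q_1=\{x:|x_i|\le1/\rho_i\text{ for all }i\},\qquad Q_2=\{x:|x\cdot\theta'|\le1/\lambda,\ |x|\le1/\mu\}.$$

This changes $T_b\psi$ by at most $C_K\lambda^dP^{-K}$. After truncation, its support in the torus variable has measure at most $P^d|Q_1+Q_2|$.

On $Q_1+Q_2$, we have $|x_i|\le2/\min(\rho_i,\mu)$. Let $\theta''$ be obtained from $\theta'$ by setting to zero the coordinates with $\rho_i<\mu$. By (19), $|x\cdot\theta''|\lesssim1/\lambda$ on both $Q_1$ and $Q_2$.

If $\mu/\lambda$ is small enough, then $|\theta''|\ge1/2$. The last constraint then confines one coordinate, whose range was $O(1/\mu)$, to an interval of length $O(1/\lambda)$. Hence

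$$|Q_1+Q_2|\lesssim\lambda^{-1}\prod_{i\le m}\min(\rho_i,\mu)^{-1}.$$

If $\mu\asymp\lambda$, this bound follows from the coordinate bounds alone. Multiplying by the measure of the set (19) completes the proof. □

We now show that, for $\lambda\le\Lambda$,

$$I(\sigma1_B,\psi,\varepsilon)\lesssim\varepsilon^{-\eta}\lambda^{-d}\max_{(v,N)}\min\big(\sigma^2v,\varepsilon^2N(\mu)\big).\tag{20}$$

We take $P$ to be a small negative power of $\varepsilon$, and then $K$ large. The remainders in Proposition 5 contribute $\lesssim\varepsilon^2\lambda^{-d}$ to $I$, even when $O(\lambda)$ of them are added. They can be absorbed in the bound $\varepsilon^2\lambda^{-d}N$, since $N\ge1$.

*Boxes.* Let $\rho_i^0$ be the least power of two that is at least $\min(\lambda,1/L_i)$. For $|\xi_i|\le2\lambda$,

$$1=\chi(\xi_i/\rho_i^0)+\sum_{\rho_i^0<\rho_i\le\lambda}\big(\chi(\xi_i/\rho_i)-\chi(2\xi_i/\rho_i)\big),$$

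where $\rho_i$ is dyadic. Apply these multipliers to the $i$th factor of $1_B$. The first gives a Schwartz bump of width $1/\rho_i^0$ and height $\lesssim\min(1,\rho_i^0L_i)$. Each of the others gives two bumps of width $1/\rho_i$ and bounded height, one at each endpoint.

Only products with $\max_i\rho_i\gtrsim\lambda$ meet the spectrum of $\psi$. For these, replacing a largest $\rho_i$ by $\lambda$ changes only constants. Thus, on the spectrum of $\psi$, the box is a sum of $O((j+1)^d)$ rigid motions of functions $\sqrt v\,b$, where $(v,N_\rho)$ is a feature and $b$ is a piece of shape $\rho$. Proposition 5 and the subadditivity of $\sqrt I$ give (20).

*Disks.* On the spectrum of $\psi$, we have $|\hat1_B|^2\lesssim\lambda^{-2}v$. Hence $I\lesssim\lambda^{-2}\sigma^2v$. For the other bound, localize $\hat1_B$ smoothly to $|\xi|\asymp\lambda$. If $\lambda L\le4$, the result is a bounded multiple of one piece of shape $(\lambda,\lambda)$, and (20) follows.

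If $\lambda L>4$, the Bessel expansion writes $\hat1_B$ as a sum of two terms $e^{\pm2\pi is|\xi|}$ times symbols of size $L^{1/2}\lambda^{-3/2}$, where $s$ is the radius. As in [18], cut the annulus smoothly into $O(\sqrt{\lambda L})$ sectors of width $\rho_1=\sqrt{\lambda/L}$. On the sector with unit axis $e$, the phase $s(|\xi|-e\cdot\xi)$ has bounded derivatives after rescaling to unit size.

Each resulting term is therefore a bounded multiple of a rigid motion of a piece of shape $(\rho_1,\lambda)$. The union of the exceptional sets in Proposition 5 has measure

$$\lesssim P^2\lambda^{-2}\sqrt{\lambda L}\,\max(\rho_1/\mu,\mu/\rho_1)=P^2\lambda^{-2}\max(\lambda/\mu,L\mu).$$

This gives (20) again.

By (20), $\Gamma(\psi)\lesssim\varepsilon^{-\eta}\lambda^{-d}c_j(\mu_j,\varepsilon)$. By (18), the $O(\lambda^d)$ elements at frequency $\lambda$ contribute $\lesssim\varepsilon^{-\eta}F_{\boldsymbol\mu}(\varepsilon)$ to $J_{\mathcal C_{\boldsymbol\mu}}$. There are $O(|\log\varepsilon|)$ frequencies $\lambda\le\Lambda$. By (2), the higher frequencies and the constant function contribute $\lesssim\varepsilon^2\lesssim F_{\boldsymbol\mu}(\varepsilon)$. This proves part 2.

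### C. Counting Bits

As in [1, Sec. III-B], the weak linear estimate (2) controls the cost of addressing. Discard all frequencies above $\Lambda$, leaving $n_0\lesssim\Lambda^d$ coefficients. Set to zero those with $|X_i|\le\varepsilon$, and round the others to the nearest multiple $k_i\varepsilon$ of $\varepsilon$.

Encode each index with the probability assignment $Q(0)=1-1/(2n_0)$ and $Q(k)=c/(n_0k^2)$ for $k\ne0$. All zeros together cost $O(1)$ bits, and a retained coefficient costs $O(|\log\varepsilon|+X_i^2)$ bits. The expected code length bounds the sum of the entropies. Writing $J=J_{\mathcal C_{\boldsymbol\mu}}(\varepsilon)$, we obtain

$$D'\lesssim J+\varepsilon^2,\qquad R'\lesssim1+|\log\varepsilon|\,J/\varepsilon^2.\tag{21}$$

Given a coder as in part 3, choose $\varepsilon^2=D/R$. Then $J_\Phi(\varepsilon)\le4D$ by (3). Parts 1 and 2, together with (21), complete the proof of Theorem 1. □

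## V. Optimal Exponents

Let $s_{\rm fix}$ be the supremum of those $s$ for which a single frame admits transform coders with $D=O(R^{-s})$ as $R\to\infty$. Define $s_{\rm tuned}$ in the same way, but allow the frame to depend on $R$, with $A$ bounded below.

By (3), (21), and Theorem 1, $s_{\rm fix}$ is the supremum of those $s$ for which

$$F_{\boldsymbol\mu}(\varepsilon)=O(\varepsilon^{2s/(1+s)})\tag{22}$$

holds for some profile. For $s_{\rm tuned}$, the profile may depend on $\varepsilon$. The Gaussian term in (7) satisfies (22) exactly when $s\le2r/d$, so it remains to examine the objects. We use

$$\min(a,\varepsilon^2b)\le\varepsilon^{2s/(1+s)}(ab^s)^{1/(1+s)},\tag{23}$$

which is sharp up to a constant when $\varepsilon^2\asymp a/b$.

### A. Objects of All Sizes

Let $0\le\kappa<d$. In the *scaling model*, for each $k\ge0$, $\nu$ gives mass $2^{k\kappa}$ to the mark with $\sigma=1$ and all lengths $2^{-k}$.

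*Proposition 6:* For the scaling model with boxes and $2\le d\le5$, we have $s_{\rm fix}=\min(2r/d,s_\kappa)$, where

$$s_\kappa=\min\Big(\frac{d+1-\kappa}{d-1+\kappa},\;\frac{d-\kappa}{\kappa}\Big).$$

For disks in the plane, the same holds with $s_\kappa$ replaced by $\min(2,s_\kappa)$. In each case, the profile $\mu_j=2^{\alpha j}$ with $\alpha=\min(1,1/(ms_\kappa))$ achieves every exponent below $s_{\rm fix}$.

*Proof:* We first prove achievability. Put $s=s_\kappa$. For boxes with $k\le j$, $j\ge1$, write $2^k=\lambda^y$ and $\rho_i=\lambda^{x_i}$, $i\le m$. Then $(2^{k\kappa}v)(2^{k\kappa}N)^s=\lambda^{\Psi}$, where

$$\Psi=(1+s)\kappa y-1-\sum_ix_i+s\sum_i|x_i-\alpha|.$$

This function is convex on $\{0\le y\le x_i\le1\}$. The vertices of this set are the points with $y=0$ and $x\in\{0,1\}^m$, and the point with all coordinates 1.

At the origin, $\Psi=sm\alpha-1\le0$. At the last vertex, $\Psi=(1+s)\kappa-d+sm(1-\alpha)=0$. On the vertices with $y=0$, $\Psi$ is affine in the number of ones and is nonpositive at both extremes. Thus $\Psi\le0$ throughout.

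For disks, $\Psi=(1+s)\kappa y-1-y+s\max(\alpha-y,1-\alpha)$. It is again convex, and it is nonpositive at $y=0$ and $y=1$.

In both cases $(1+s)\kappa\le d$, so for $k>j$ the product decreases geometrically in $k-j$. By (23) and (8), the objects satisfy (22) up to a factor $|\log\varepsilon|$.

Conversely, assume (22), and use the sharpness of (23). The faces of the objects with $k=0$, and the objects with $k=j$, give

$$\mu_j^{ms}\lesssim\lambda,\qquad\min\big(\lambda^{\kappa+m}\mu_j^{-m},\lambda^d\big)^s\lesssim\lambda^{d-\kappa}.$$

Since $\mu_j\le\lambda$, the second inequality gives $s\kappa\le d-\kappa$. Together, they give

$$s\le\max\Big(\frac{d+1-\kappa}{d-1+\kappa},\frac{d-\kappa}d\Big).$$

The first entry is the larger one when $\kappa^2-(d+1)\kappa+2d\ge0$, which always holds for $d\le5$. For disks, $k=0$ also gives $\max(\mu_j,\lambda/\mu_j)^s\lesssim\lambda$, so $s\le2$. □

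For disks with $f_0=0$, there are thus three regimes.

| Range | Best exponent over all frames | An optimal frame |
|---|---|---|
| $0\le\kappa\le1/3$ | $2$ | curvelet type, $\alpha=1/2$ |
| $1/3\le\kappa\le1$ | $(3-\kappa)/(1+\kappa)$ | $\alpha=(1+\kappa)/(3-\kappa)$ |
| $1\le\kappa<2$ | $(2-\kappa)/\kappa$ | wavelet type, $\alpha=1$ |

The scale-invariant size law proposed for natural images in [10] corresponds to $\kappa=2$. Near that value, no frame improves on the wavelet-type exponent in our additive model.

### B. Finitely Many Boxes

A KL basis is optimal for all numbers of terms at once. Whether the same is true here, even at the level of exponents, depends on the parity of the dimension.

*Proposition 7:* Let $d\ge3$, and let $\nu$ be the unit mass at the box mark with $\sigma=1$ and $L=(1,\dots,1)$. Then

$$s_{\rm fix}=\min\Big(\frac{2r}d,\frac{d+1}{d-1}\Big),\qquad s_{\rm tuned}=\begin{cases}s_{\rm fix},&d\text{ odd},\\[2pt]\min\big(\frac{2r}d,\frac d{d-2}\big),&d\text{ even}.\end{cases}$$

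*Proof:* With $\mu=\lambda^\alpha$, the features are $v=\lambda^{-1-\sum x_i}$ and $N=\lambda^{n(x)}$, where $n(x)=\sum_i|x_i-\alpha|$ and $x\in[0,1]^m$.

The achievability argument of Proposition 6, with $\kappa=y=0$, is valid in every dimension. Conversely, $x=(0,\dots,0)$ and $x=(1,\dots,1)$ give $\mu_j^{ms}\lesssim\lambda$ and $(\lambda/\mu_j)^{ms}\lesssim\lambda^d$. Their product determines $s_{\rm fix}$.

If $d$ is odd, take $x$ with $m/2$ ones and $m/2$ zeros. Then $v=\lambda^{-(d+1)/2}$ and $N=\lambda^{m/2}$ for every $\mu$, so tuning gains nothing.

If $d=2k$, take $k-1$ ones and $k$ zeros. Then $v=\lambda^{-k}$ and $N\ge\lambda^{k-1}$ for every $\mu$. Hence $s_{\rm tuned}\le k/(k-1)=d/(d-2)$.

To attain this value, fix $\varepsilon$ and $\lambda>1$, and write $\varepsilon^2=\lambda^{-my}$. The bound required by (22) is $\lambda^{-ky}$. It suffices to choose $\alpha$ so that $\sum_ix_i\le ky-1$ implies $n(x)\le(k-1)y$.

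- If $y\le1$, take $\alpha=0$. Then $n(x)=\sum_ix_i\le(k-1)y$.
- If $y\ge1+1/k$, take $\alpha=1/2$. Then $n(x)\le k-1/2\le(k-1)y$.
- Otherwise, put $t=k(y-1)\in(0,1)$ and take $\alpha=t/2$. A vertex of the constraint set has at most $k-1$ ones, at most one entry $t$, and zeros elsewhere. By convexity, $n(x)\le k-1+\alpha\le(k-1)y$.

The last two cases use $k\ge2$. The frequency $\lambda=1$ contributes at most $\varepsilon^2$. □

## VI. Shortcomings and Conclusion

For superposition processes, the search over all linear transforms reduces to the choice of one number per octave. Formula (7) gives the cost of each choice.

The theorem also shows where transform coding ceases to be optimal. In the scaling model with $f_0=0$ and $\kappa>0$, one can list the parameters of all objects larger than $\delta$. This takes $O(\delta^{-\kappa}|\log\delta|)$ bits and leaves distortion $O(\delta^{d-\kappa})$. When $\kappa<d-1$, the resulting exponent $(d-\kappa)/\kappa$ exceeds that of Proposition 6. No change of frame closes this gap. One needs a coder outside Definition 2, for instance one that describes the geometry explicitly, as in [19].

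Several restrictions should be kept in mind.

- Objects are added and do not occlude each other. Orientations are uniform, and the random perturbation of lengths is used in the proof.
- The only curved objects treated are disks in the plane.
- For a redundant frame, the lower bound concerns its analysis coefficients. It does not cover the best synthesis from a redundant dictionary, or a basis chosen for each realization.
- The factor $\varepsilon^{-\eta}$ hides constants and logarithms, including the logarithms removed in [1] by careful addressing. These matter at practical rates.

## Appendix: Tools From Harmonic Analysis

*Spherical averages.* Divide a sphere into the regions where a given coordinate is largest in absolute value. Each region consists of two graphs over the other coordinates, with bounded Jacobian.

Let $0<y_i\le y_d=1$. The $i$th region of the unit sphere meets $\prod_l[-Cy_l,Cy_l]$ only if $y_i\gtrsim1$. Therefore

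$$\big|\{\xi\in S^{d-1}:|\xi_i|\le Cy_i\text{ for all }i\}\big|\lesssim y_1\cdots y_m.\tag{A1}$$

Next, let $1\le k\le d$ and $0<\rho_i\le\rho_k=\lambda$. Suppose that a function $H$ on $\mathbb R^k$ satisfies

$$|H(\xi)|^2\lesssim(\rho_1\cdots\rho_k)^{-1}\min(1,|\xi_k|/\lambda)^{2d}\prod_{i:\,\rho_i<\lambda}(1+|\xi_i|/\rho_i)^{-2}.$$

Then

$$\text{the average of }|H|^2\text{ on every centered sphere is }\lesssim\lambda^{-k}.\tag{A2}$$

To see this, write the radius as $\lambda z$ and consider the $i$th region. Integration in another coordinate $l$ contributes $\lesssim\rho_l\max(1,z)$. The factor belonging to coordinate $i$ in the last product, read as 1 if $\rho_i=\lambda$, is $\lesssim(\rho_i/\lambda)\max(1,1/z)$. The average is thus at most a constant times

$$\lambda^{-k}z^{1-k}\max(1,z)^{k-1}\max(1,1/z)\min(1,z)^{2d}\le\lambda^{-k}.$$

*The $\ell$-plane inequality.* For $1\le\ell\le d-1$ and $h\ge0$ on $\mathbb R^d$,

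$$\int_{O(d)}\int_{\mathbb R^{d-\ell}}\Big(\int_{\mathbb R^\ell}h(O(y,z))\,dy\Big)^{d+1}dz\,dO\lesssim\|h\|_{(d+1)/(\ell+1)}^{d+1}.\tag{A3}$$

This is due to Oberlin and Stein [13] for $\ell=d-1$, to Drury [14] for large $\ell$, and to Christ [15] for all $\ell$.

*The wave equation in the plane.* Let $h$ be a function on $\mathbb T^2$ with spectrum in $\lambda\le|n|\le2\lambda$, and let $1/\lambda\le L\le1$. By stationary phase, the kernel on $\mathbb R^2$ of $S_s$, smoothly localized to these frequencies, is $\lesssim\lambda^{3/2}s^{-1/2}(1+\lambda||x|-s|)^{-3}$. Periodization gives

$$\|S_sh\|_\infty\lesssim\lambda^{3/2}L^{-1/2}\|h\|_1,\qquad L\le s\le2L.\tag{A4}$$

The local smoothing theorem [16] implies that, for $h$ on $\mathbb R^2$ with spectrum in $|\xi|\asymp\lambda'\ge1$, one has $\int_1^2\|S_sh\|_4^4\,ds\le C_\eta(\lambda')^{\eta}\|h\|_4^4$ for every $\eta>0$. Rescaling by $L$ gives

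$$\frac1L\int_L^{2L}\|S_sh\|_4^4\,ds\lesssim(\lambda L)^\eta\|h\|_4^4.\tag{A5}$$

To pass to periodic $h$, apply this to $h(x)\zeta(x/T)$, where $\zeta\ne0$ is a Schwartz function with compactly supported Fourier transform. Then divide by $T^2$ and let $T\to\infty$.
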